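# Joint Congestion Control and Power Control in Wireless Multihop Networks: Universal Step Sizes and Bounds on Communication Rounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—**How much must the nodes of an interference-limited network know, and how long must they communicate, to make their rates and powers jointly optimal? Chiang proved that a coupled congestion and power control reaches the global optimum under a high-SIR approximation, for sufficiently small, network-dependent step sizes. We obtain quantitative results for exact Shannon rates, in a synchronous fluid model with fixed routes, fixed gains, and powers confined between positive limits. First, for smooth utilities of relative risk aversion at least one, a modified price-based algorithm converges from every initial state, with step-size constants that are the same for all networks. The convergence is geometric under strict complementarity. Second, for weighted logarithmic utilities, an accelerated algorithm finds a feasible allocation with loss $\epsilon$ per unit weight in $O(R\log(2H)/\epsilon+R\log(2R))$ rounds. Here $H$ is the largest hop count, and $R\ge1$ is a known bound on the logarithmic power range $\Delta$ plus the logarithm of a route-sharing parameter. This bound does not otherwise depend on the network size, the gains, or the number of interferers. Third, every protocol that communicates along routes and between interfering links needs $\Omega(\Delta/\epsilon)$ rounds in the worst case. For bounded hop count and sharing, $\Delta\ge1$, and small $\epsilon$, the two bounds agree up to a constant factor.**

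*Index Terms*—**Congestion control, convex optimization, cross-layer design, distributed algorithms, power control, round complexity, utility maximization.**

## I. Introduction

We study multihop wireless networks in which the rate of each link depends on the transmit powers of many others. A congested link can be relieved by slowing its sources, by raising its power, or by quieting its interferers. Chiang [1] proposed an algorithm in which congestion prices coordinate these three actions. His main theorem states that it converges to the global optimum when link rates are approximated by the logarithm of the signal-to-interference ratio (SIR) and two step sizes are small enough.

The approximation was later removed by Papandriopoulos, Dey, and Evans [4]. Two difficulties remain. The step-size conditions of [1] involve gains, prices, and routes throughout the network, so a node cannot check them. Moreover, an asymptotic guarantee does not say whether a large or strongly coupled network takes longer to optimize than a small one.

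After reviewing earlier work in Section II and stating the model in Section III, we address both difficulties.

- Sections IV and V give an algorithm with the architecture of [1]: sources react to path prices, and each link sends one message to its interferers per iteration. For exact Shannon rates and smooth utilities of relative risk aversion at least one, it converges for all step sizes $\gamma\le1$ and $\kappa\le1/16$ (Theorem 1).
- Section VI gives an accelerated algorithm for weighted logarithmic utilities. After a warm-up, its loss per unit weight is $O(1/t)$. The constant depends only logarithmically on the ratio of the power limits, the hop count, and the sharing of routes (Theorem 2).
- Section VII shows that no local protocol improves the worst-case dependence on the accuracy or on the power range (Theorem 3).

Our algorithms differ from that of [1], and we make no new claim about its original updates. Prices here are computed explicitly instead of being read from physical queues. In the first algorithm, sources are modeled by their demand functions instead of window dynamics. The second algorithm also changes the source rule.

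## II. Background and Related Work

The description of congestion control by utilities and prices goes back to Kelly, Maulloo, and Tan [2]. In this description, TCP Vegas has a weighted logarithmic utility [3].

The closest work after [1] is [4]. It shows that the joint problem with Shannon rates becomes convex in logarithmic rates and powers for suitable utilities, and it gives globally optimal distributed protocols. We use this convexity and do not claim it. Related methods use successive convex approximation [5] or node-based gradient steps [6].

Rates of convergence are known in neighboring settings. Yu and Neely [7] obtain an $O(1/t)$ rate for general convex programs and apply it to flow and power control without interference. Their constants involve Euclidean Lipschitz bounds and distances, which grow with the instance. Chakraborty *et al.* [8] prove geometric convergence of a cross-layer method for a node-exclusive model, assuming a local error bound. For *fixed* link capacities, round bounds polylogarithmic in the network size are known [9]–[11]. The best of these for proportional fairness is $\tilde O(1/\epsilon)$ rounds for loss $\epsilon$ per source [11]. For the interference-limited joint problem, we know of no earlier network-independent step sizes, size-independent round bound, or matching lower bound.

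Several of our ingredients are borrowed.

- The multiplicative price update is related to Cover's algorithm [12] and the exponential multiplier method [13]. Scaling a step by a running maximum appears in [14].
- Power-law penalties in logarithmic variables are used in [10], [11], and the averaging scheme of Section VI follows Nesterov [15].
- Weighting a quadratic regularizer by the current prices is Sherman's idea of area convexity [16], simplified in [17]. Those papers treat bilinear problems. We handle nonlinear link rates by giving each power two slightly different values, one as signal and one as interference.
- The lower bound is an indistinguishability argument in Linial's model [18].

## III. Problem Formulation

Source $s$ sends at rate $x_s>0$ over a nonempty set $L(s)$ of links. The set $S(l)$ of sources using link $l$ is nonempty, and the load on $l$ is $y_l=\sum_{s\in S(l)}x_s$. Given gains $G_{ll}>0$, $G_{lj}\ge0$ and noises $n_l>0$, put
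$$I_l=n_l+\sum_{j\ne l}G_{lj}P_j,\qquad \mathrm{SIR}_l=G_{ll}P_l/I_l .$$
The problem is
$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_sU_s(x_s)\\ \text{subject to}\quad& y_l\le c_l(P),\quad P_{l,\min}\le P_l\le P_{l,\max}\quad\forall l.\end{aligned}\tag{1}$$
As in [1], $0<P_{l,\min}\le P_{l,\max}<\infty$. Write $p_l=\log P_l$, let $\mathcal P$ be the box of admissible $p$, and let $\Delta=\max_l\log(P_{l,\max}/P_{l,\min})$. We make two assumptions.

**(A1)** $\log c_l=\varphi_l(\log\mathrm{SIR}_l)$, where $\varphi_l\in C^2(\mathbb R)$, $0<\varphi_l'\le1$, and $-\varphi_l'\le\varphi_l''<0$.

**(A2)** $U_s\in C^2(0,\infty)$, $U_s'>0$, and $-xU_s''(x)/U_s'(x)\ge1$.

The Shannon rate $c=\log(1+r)$ at SIR $r$ satisfies (A1), with any coding gap absorbed into $G_{ll}$. Indeed,
$$\varphi'=\frac{r}{(1+r)\log(1+r)}\in\Big(\frac1{1+r},1\Big),\qquad \frac{\varphi''}{\varphi'}=\frac1{1+r}-\varphi'.$$
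The rate $\log \mathrm{SIR}$ of [1] is also covered if $\mathrm{SIR}\ge e^2$ throughout $\mathcal P$. To see this, continue $\varphi(z)=\log z$ below $z=2$ by $\varphi'(z)=1/(1+e^{z-2})$.

Assumption (A2) includes weighted logarithmic utilities and all $\alpha$-fair utilities with $\alpha\ge1$. It says that $xU_s'(x)$ is nonincreasing. Hence $U_s(0+)=-\infty$, and the demand $X_s=(U_s')^{-1}$ is a decreasing $C^1$ bijection of $(0,\infty)$ with
$$-1\le d\log X_s/d\log q<0 .$$
In particular, $qX_s(q)$ is nondecreasing and is $o(q)$ as $q\to\infty$.

Problem (1) has an optimal solution, whose value we denote by $U^*$. It is convex in $(\log x,p)$ when the constraints are written as $\log(y_l/c_l)\le0$, and small rates are strictly feasible. By Slater's theorem [19] there is a *multiplier*, that is, a vector $b^*\ge0$ with
$$\sum_sU_s(x_s)-\sum_lb_l^*\log\frac{y_l}{c_l(p)}\le U^*\qquad\text{for all }x>0,\ p\in\mathcal P.\tag{2}$$

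We separate the two roles of a power by defining
$$u_l(v,z)=\varphi_l\Big(\log G_{ll}+v_l-\log\big(n_l+\textstyle\sum_{j\ne l}G_{lj}e^{z_j}\big)\Big).$$
Thus $u_l(p):=u_l(p,p)=\log c_l$. The function $u_l$ is concave, nondecreasing in $v$, and nonincreasing in $z$. It depends only on the coordinates in $J(l)=\{l\}\cup\{j:G_{lj}>0\}$.

Let $\rho_l=\varphi_l'(\log\mathrm{SIR}_l)$ and $\pi_{lj}=G_{lj}e^{z_j}/I_l$. Then $\partial u_l/\partial v_l=\rho_l$ and $\partial u_l/\partial z_j=-\rho_l\pi_{lj}$. Assumption (A1) gives the following stability property.

**(S)** If $(v,z)$ moves by at most $\xi$ in the maximum norm, then $u_l$, $\log\rho_l$, and each finite $\log\pi_{lj}$ move by at most $2\xi$.

Given link weights $\omega_l>0$, define a message, a benefit, and a harm by
$$m_l=\frac{\omega_l\rho_l}{I_l},\qquad A_l=\omega_l\rho_l,\qquad B_l=e^{z_l}\sum_{j\ne l}G_{jl}m_j.\tag{3}$$
For fixed weights, $A_l$ and $-B_l$ are the derivatives of $\sum_j\omega_ju_j$ in $v_l$ and $z_l$. Also,
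$$A_l+B_l\le\sum_{j:\,l\in J(j)}\omega_j.\tag{4}$$

We write $\|a\|_d^2=\sum_id_ia_i^2$, and products and squares of vectors are taken entrywise. Call $f\in C^2(\mathbb R^n)$ *$K$-regular* if $|\partial_if(Y')|\le e^{K\|Y'-Y\|_\infty}|\partial_if(Y)|$ for all $i,Y,Y'$.

*Lemma 1:* If $f$ is $K$-regular and $K\|\delta\|_\infty\le1$, then
$$|f(Y+\delta)-f(Y)-\langle\nabla f(Y),\delta\rangle|\le\tfrac34K\sum_i|\partial_if(Y)|\,\delta_i^2 .$$

*Proof:* Either $\partial_if\equiv0$, or $\log|\partial_if|$ is $K$-Lipschitz in the maximum norm. In both cases $\sum_j|\partial_j\partial_if|\le K|\partial_if|$. Since $2|\delta_i\delta_j|\le\delta_i^2+\delta_j^2$, it follows that $|\delta^T\nabla^2f\,\delta|\le K\sum_i|\partial_if|\delta_i^2$ at every point. Now apply Taylor's formula and $\int_0^1(1-\tau)e^\tau d\tau=e-2<3/4$. ■

## IV. Algorithm and Pricing Interpretation

Each link stores a virtual backlog $b_l>0$, a power, and a scale $D_l$. The initial backlogs and admissible powers are arbitrary, and $D_l(0)=0$.

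*Algorithm 1:* Iteration $t=0,1,\dots$ has four steps.

1) Link $l$ posts the price $\lambda_l=b_l(t)/c_l(p(t))$. Source $s$ observes $q_s=\sum_{l\in L(s)}\lambda_l$ and sends at rate $x_s(t)=X_s(q_s)$.

2) Link $l$ measures its load, sets $\omega_l=\lambda_ly_l$, and sends $m_l$ to its interferers. It then evaluates (3) at $v=z=p(t)$.

3) Link $l$ sets $D_l(t+1)=\max\{D_l(t),A_l+B_l\}$ and
$$P_l(t+1)=P_l(t)\exp\Big(\kappa\frac{A_l-B_l}{D_l(t+1)}\Big),$$
clipped to its power limits.

4) Step 1 is repeated with $b(t)$ and the new powers, giving rates $\hat x$ and loads $\hat y$. Link $l$ sets
$$b_l(t+1)=b_l(t)\Big(\frac{\hat y_l}{c_l(p(t+1))}\Big)^{\gamma}.$$

The price is the time needed to drain the virtual backlog. A transmitter raises its power when the benefit to its own link exceeds the harm to the others. The message in [1] is $\lambda_l/I_l$, and ours differs from it by the locally known factor $y_l\rho_l$. Both updates act on dimensionless ratios, which allows $\gamma$ and $\kappa$ to be absolute constants.

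## V. Performance Evaluation: Convergence Theorem

*Theorem 1:* Assume (A1) and (A2), and let $0<\gamma\le1$ and $0<\kappa\le1/16$.

(a) From every initial state, the iterates $(x(t),P(t),b(t))$ of Algorithm 1 converge. The limiting rates and powers are a global optimum of (1).

(b) If every link that is saturated in the limit has a positive limiting backlog, then $x(t)$ and $P(t)$ converge geometrically.

*Proof:* Fix an optimum $(x^*,p^*)$ and a multiplier $b^*$. In this proof, $C$ and the implied constants may depend on the network, the step sizes, and the initial state. Put $\Psi_s(q)=\max_x\{U_s(x)-qx\}$ and
$$q_s(b,p)=\sum_{l\in L(s)}b_le^{-u_l(p)},\qquad \Phi(b,p)=\sum_s\Psi_s(q_s(b,p))+\sum_lb_l .$$
The derivative of $\Psi_s$ with respect to $\log q$ is $-qX_s(q)$, which is negative and nonincreasing. Also, $\log q_s$ is convex in $u$. So $\Phi$ is concave in $u$, and $\partial\Phi/\partial u_l=\lambda_ly_l=\omega_l$.

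Now regard $\Phi$ as a function of $(v,z)$, with partial derivatives $A_l$ and $-B_l$. A move of size $\xi$ changes the logarithms of $\lambda_l,q_s,x_s,y_l$ by at most $2\xi$ each, and hence $\log\omega_l$ by at most $4\xi$. By (S), $\Phi$ is $8$-regular.

*The power update.* Write $b=b(t)$, $p=p(t)$, $p^+=p(t+1)$, $\delta=p^+-p$, $D=D(t+1)$, and $\Gamma=A-B$. Since $\|\delta\|_\infty\le\kappa$, Lemma 1 gives
$$\Phi(b,p^+)\ge\Phi(b,p)+\langle\Gamma,\delta\rangle-6\|\delta\|_D^2.\tag{5}$$
The second derivative of $u_l(p)$ in a direction $a$ is
$$\varphi_l''\Big(a_l-\sum_{j\ne l}\pi_{lj}a_j\Big)^2-\varphi_l'\Big[\sum_{j\ne l}\pi_{lj}a_j^2-\Big(\sum_{j\ne l}\pi_{lj}a_j\Big)^2\Big].$$
Since $\sum_{j\neq l}\pi_{lj}<1$, this is negative unless $a$ vanishes on $J(l)$. By compactness of $\mathcal P$, the function $u_l$ is strongly concave there in these coordinates. Concavity of $\Phi$ in $u$ therefore gives a constant $\nu>0$ with
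$$\Phi(b,p^*)\le\Phi(b,p)+\langle\Gamma,p^*-p\rangle-\nu\sum_l\omega_l\sum_{j\in J(l)}(p_j-p_j^*)^2.\tag{6}$$
Let $\mathcal K(\cdot)$ denote the normal cone of $\mathcal P$. The clipped update satisfies
$$\Gamma-D\delta/\kappa\in\mathcal K(p^+),\tag{7}$$
and consequently
$$2\kappa\langle\Gamma,p^*-p^+\rangle\le\|p^*-p\|_D^2-\|p^*-p^+\|_D^2-\|\delta\|_D^2.\tag{8}$$

*The price update.* Let $\mathrm{KL}(b^*\|b)=\sum_l(b_l^*\log(b_l^*/b_l)-b_l^*+b_l)$ and $r_l=\hat y_l/c_l(p^+)$. Using $r^\gamma-1\le\gamma(r-1)$ and then (2),
$$\begin{aligned}\frac{\mathrm{KL}(b^*\|b(t+1))-\mathrm{KL}(b^*\|b)}{\gamma}&\le-\sum_lb_l^*\log r_l+\sum_lb_l(r_l-1)\\&\le U^*-\sum_sU_s(\hat x_s)+\sum_lb_l(r_l-1)\\&=U^*-\Phi(b,p^+).\end{aligned}\tag{9}$$
The last step uses $\sum_sq_s(b,p^+)\hat x_s=\sum_lb_lr_l$.

Next put $q_s'=q_s(b,p^*)$ and $Q_s(q)=\Psi_s(q)+qx_s^*-U_s(x_s^*)$. The function $Q_s$ is nonnegative, has positive second derivative, and vanishes at $q_s^*=U_s'(x_s^*)$. Feasibility of $(x^*,p^*)$ gives $\sum_sq_s'x_s^*\le\sum_lb_l$, so
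$$\Phi(b,p^*)-U^*\ge\sum_sQ_s(q_s').\tag{10}$$

*A Lyapunov inequality.* Define
$$V_t=\frac1\gamma\mathrm{KL}(b^*\|b(t))+\frac1{2\kappa}\|p^*-p(t)\|_{D(t)}^2,$$
$$\sigma_t=\sum_sQ_s(q_s')+2\|\delta\|_D^2+\nu\sum_l\omega_l\sum_{j\in J(l)}(p_j-p_j^*)^2 .$$
Combining (5), (6), and (8)–(10), and using $1/(2\kappa)\ge8$, we obtain
$$V_{t+1}\le V_t-\sigma_t+\frac1{2\kappa}\|p^*-p(t)\|^2_{D(t+1)-D(t)}.\tag{11}$$
Summing gives $V_t\le V_0+\Delta^2\|D(t)\|_1/(2\kappa)$. Since $\mathrm{KL}(b^*\|b)\ge\|b\|_1/2-\|b^*\|_1\log2$, we get
$$\|b(t)\|_1\le C+C\|D(t)\|_1 .$$
Let $M_t=\max_{\tau\le t}\|b(\tau)\|_1$, and let $c_{\min}>0$ be the least link rate on $\mathcal P$. By (4), $A_l+B_l\le\sum_j\omega_j=\sum_sq_sX_s(q_s)$. Up to time $t$ we have $q_s\le M_t/c_{\min}$, so
$$M_t\le C+CM_t\sum_sX_s(M_t/c_{\min}).$$
Because $X_s(q)\to0$ as $q\to\infty$, the sequence $M_t$ is bounded. Thus $D(t)$ increases to a finite limit with positive entries. By (11), $V_t$ converges and $\sum_t\sigma_t<\infty$. This holds for every choice of optimum and multiplier.

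*Convergence of the powers.* By (4), $|\delta_j|\le C\sum_{l:\,j\in J(l)}\omega_l$. With $a_j=p_j-p_j^*$, summability of $\sigma_t$ therefore gives
$$\sum_t|\delta_j|a_j^2<\infty,\qquad\sum_t\delta_j^2<\infty .$$
Since $a_j$ and $\delta_j$ are bounded, the increments $(a_j+\delta_j)^3-a_j^3$ are absolutely summable. Hence $a_j^3$ converges, and $p(t)$ has a limit $p^\infty$.

*Convergence of the rates.* From $\sigma_t\to0$ we get $q_s'\to q_s^*$. Bounded backlogs keep the loads away from zero, so $b_l\le C\omega_l$. Hence $b_l|p_j-p_j^*|\to0$ for $j\in J(l)$, which gives $q_s-q_s'\to0$. Thus $x(t)\to x^*$, and also $\hat x\to x^*$ because $\delta\to0$.

It follows that $r_l\to y_l^*/c_l(p^\infty)$. This limit cannot exceed one, since $b_l(t)$ is positive and bounded. So $(x^*,p^\infty)$ is feasible, and therefore optimal. From now on take $p^*=p^\infty$, and let $\mathcal A$ be the set of links saturated at this optimum. For $l\notin\mathcal A$, the backlog $b_l(t)$ tends to zero geometrically.

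*Convergence of the backlogs.* Let $\mathcal B$ be the polyhedron of vectors $b\ge0$ satisfying
$$b_l=0\ \ (l\notin\mathcal A),\qquad q_s(b,p^*)=q_s^*\ \ \forall s,\qquad\sum_lb_l\nabla u_l(p^*)\in\mathcal K(p^*).\tag{12}$$
These are the KKT conditions, so every element of $\mathcal B$ is a multiplier. For large $t$ we have $\mathcal K(p^+)\subseteq\mathcal K(p^*)$. Moreover, $\Gamma=\sum_lb_l(y_l/c_l)\nabla u_l(p)$. By (7), every limit point of $b(t)$ therefore lies in $\mathcal B$.

Take one such point as $b^*$. Then $V_t$ converges, and it tends to zero along a subsequence. Hence $b(t)\to b^*$, which proves (a).

*Geometric rate.* Let $J=\bigcup_{l\in\mathcal A}J(l)$. For $j\notin J$ we have $|\delta_j|\le C\sum_{l\notin\mathcal A}b_l$. Therefore
$$\tau_t=\sum_{l\notin\mathcal A}b_l(t)+\sum_{j\notin J}|p_j(t)-p_j^*|$$
decays geometrically. Under the hypothesis of (b), $\omega_l$ is bounded away from zero for $l\in\mathcal A$. The definition of $\sigma_t$ then gives
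$$\|p-p^*\|+\|q'-q^*\|+\|\delta\|+\|x(t)-x^*\|=O(\sqrt{\sigma_t}+\tau_t).\tag{13}$$
By (7) and (13), $b(t)$ violates each condition in (12) by $O(\sqrt{\sigma_t}+\tau_t)$.

Hoffman's theorem [20] states that the distance to the solution set of a fixed, consistent, finite system of linear inequalities is at most a constant times the largest violation. So some $b^*\in\mathcal B$ lies within $O(\sqrt{\sigma_t}+\tau_t)$ of $b(t)$. We have $\mathrm{KL}(b^*\|b)\le\sum_l(b_l^*-b_l)^2/b_l$, and the terms with $l\notin\mathcal A$ equal $b_l$. Consequently $E_t:=\inf_{b^*\in\mathcal B}V_t$ satisfies $E_t\le C(\sigma_t+\tau_t)$, where we may take $C\ge2$.

Finally, $\sigma_t$ does not depend on $b^*$, and $D_j(t+1)/D_j(t)\to1$. So (11) yields
$$E_{t+1}\le(1+o(1))E_t-\sigma_t\le(1-1/C+o(1))E_t+\tau_t .$$
Thus $E_t$ decays geometrically, and so does $\sigma_t\le(1+o(1))E_t$. Part (b) follows from (13). ■

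## VI. Convergence Speed Independent of Network Size

The geometric rate in Theorem 1 depends on the network. We now seek a uniform bound for the utilities $U_s=w_s\log x_s$, $w_s>0$, which are those of the main theorem of [1].

### A. Communication Model and Accelerated Algorithm

The *agents* are the sources and the links. A source is adjacent to the links on its route. Links $l$ and $j$ are adjacent if $G_{lj}+G_{jl}>0$. In one *round*, every agent sends a message to each neighbor. A source initially knows its weight and route, and a link knows its rate function, noise, power limits, and incoming and outgoing gains. Define
$$W=\sum_sw_s,\qquad H=\max_s|L(s)|,\qquad N=\max_s\frac1{w_s}\sum_{l\in L(s)}\sum_{s'\in S(l)}w_{s'} .$$
For equal weights, $N$ is at most $H$ times the largest number of flows on a link. In general, $|S(l)|\le N$. A loss of $\epsilon W$ in utility is a factor $e^{-\epsilon}$ in the weighted geometric mean of the rates.

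The only global information used is one number $R\ge\max\{1,\Delta+\log N\}$. Set
$$\eta=\frac1{200R},\quad t_0=\Big\lceil\frac{\log(2R)}\eta\Big\rceil,\quad\beta_t=1+\eta(t-t_0)^+,\quad\theta_t=\frac\eta{\beta_t},\quad\mu_t=\frac{\theta_t}R .$$
Let $p^\circ$ be the center of $\mathcal P$, and put
$$x_s^\circ=\min_{l\in L(s)}c_l(p^\circ),\qquad a_l=\sum_{s\in S(l)}\frac{w_s}{|L(s)|}.$$
A vector $\zeta$ indexed by the agents represents the rates $x_s^\circ e^{\zeta_s}$ and the log-powers $p_l^\circ+\zeta_l$. Let $Z=\prod_iZ_i$, where $Z_s=[-R,R]$ and $Z_l$ is the interval allowed by the power limits. Note that $Z_l\subseteq[-R,R]$.

*Algorithm 2:* Start with $k(0)=\zeta(0)=0$, $\bar\zeta_s(0)=-R$, and $\bar\zeta_l(0)=0$. Iteration $t\ge1$ has four steps.

1) Each agent $i$ computes and announces two test values, $v_i$ with the plus sign and $z_i$ with the minus sign:
$$v_i,z_i=(1-\theta_t)\bar\zeta_i(t-1)+\theta_t\zeta_i(t-1)\pm\tfrac12\mu_t\zeta_i(t-1)^2 .$$

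2) Link $l$ computes
$$y_l=\sum_{s\in S(l)}x_s^\circ e^{z_s},\qquad c_l=e^{u_l(p^\circ+v,\,p^\circ+z)},\qquad\omega_l=a_l(y_l/c_l)^{\beta_t}.$$
It sends $\omega_l/y_l$ to its sources and $m_l$ to its interferers.

3) Links evaluate (3) at $(p^\circ+v,p^\circ+z)$. Sources set $A_s=w_s$ and $B_s=x_s^\circ e^{z_s}\sum_{l\in L(s)}\omega_l/y_l$.

4) With $d_i(t)=A_i+B_i$, each agent sets
$$\begin{aligned}k_i(t)&=(1-\theta_t)k_i(t-1)+\theta_t(A_i-B_i),\\ \zeta_i(t)&=\text{projection of }k_i(t)/(\mu_td_i(t))\text{ onto }Z_i,\\ \bar\zeta_i(t)&=(1-\theta_t)\bar\zeta_i(t-1)+\theta_t\zeta_i(t).\end{aligned}$$

The *output* at time $t$ consists of the powers represented by $\bar\zeta(t)$ and the rates
$$x_s=\frac{x_s^\circ e^{\bar\zeta_s(t)}}{\max_{l\in L(s)}\bar y_l/\bar c_l},\tag{14}$$
where $\bar y_l$ and $\bar c_l$ are the load and link rate at $\bar\zeta(t)$. The test values are used only in computation, so they need not respect the power limits. Including initialization and output, $t$ iterations take $2t+O(1)$ rounds, with $O(1)$ real numbers per message.

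*Theorem 2:* Assume (A1), $U_s=w_s\log x_s$, and $R\ge\max\{1,\Delta+\log N\}$. For every $t>t_0$, the output of Algorithm 2 is feasible for (1) and satisfies
$$\frac1W\Big(U^*-\sum_sw_s\log x_s\Big)\le\frac{200R\,(2+\log H)}{t-t_0}.$$
Hence loss $\epsilon W$ is reached in $O(R\log(2H)/\epsilon+R\log(2R))$ rounds, with an absolute implied constant.

### B. Analysis

*Lemma 2:* Every optimum of (1) is represented by a point $\zeta^*\in Z$.

*Proof:* Let $c_s^*=\min_{l\in L(s)}c_l(p^*)$. By (S), $|\log(c_s^*/x_s^\circ)|\le\Delta$. Clearly $x_s^*\le c_s^*$.

The optimum attains equality in (2). So $b_l^*=0$ on unsaturated links, and $w_s=x_s^*\sum_{l\in L(s)}b_l^*/y_l^*$. It follows that
$$b_l^*=\sum_{s\in S(l)}x_s^*b_l^*/y_l^*\le\sum_{s\in S(l)}w_s .$$
Therefore $w_s/x_s^*=\sum_{l\in L(s)}b_l^*/c_l(p^*)\le Nw_s/c_s^*$, and $x_s^*\ge c_s^*/N$. ■

Fix such a $\zeta^*$. For a pair $(\zeta,h)$, put $v=\zeta+h$ and $z=\zeta-h$. Let $g_l(\zeta,h)=\log(y_l/c_l)$, with $y_l$ and $c_l$ as in step 2, and define
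$$F_t(\zeta,h)=\sum_sw_s(\zeta_s^*-v_s)+\sum_la_l\frac{e^{\beta_tg_l(\zeta,h)}-1}{\beta_t}.$$
Each $g_l$ is convex, nonincreasing in $h$, and $3$-Lipschitz in $(v,z)$ for the maximum norm. Hence $F_t$ is convex and nonincreasing in $h$. Also,
$$g_l(\zeta^*,0)\le0,\qquad g_l(0,0)\le\log|S(l)|\le R.\tag{15}$$
Iteration $t$ is evaluated at the point
$$Y_t=\big((1-\theta_t)\bar\zeta(t-1)+\theta_t\zeta(t-1),\ \tfrac12\mu_t\zeta(t-1)^2\big).$$
At $Y_t$, the derivatives of $F_t$ in $v$ and $z$ are $-A$ and $B$. Its derivatives in $\zeta$ and $h$ are therefore $-(A-B)$ and $-d(t)$. Set $Y_0=(\bar\zeta(0),0)$ and $d(0)=-\nabla_hF_0(Y_0)$.

*Lemma 3:* The following hold.

(i) $F_t$ is $7\beta_t$-regular as a function of $(v,z)$.

(ii) For $t\ge1$ and every $Y$, $\ F_t\big((1-\theta_t)Y+\theta_t(\zeta^*,0)\big)\le(1-\theta_t)F_{t-1}(Y)$.

(iii) For $t\ge1$, $\ d(t)\le1.2\,d(t-1)$ entrywise.

*Proof:* (i) A move of size $\xi$ changes $\log\omega_l$ by at most $3\beta_t\xi$. It changes the logarithms of $x_s^\circ e^{z_s}/y_l$, $\rho_l$, and $\pi_{lj}$ by at most $2\xi$ each. So every term of every $A_i$ and $B_i$ changes by a factor of at most $e^{(3\beta_t+4)\xi}$, and $\beta_t\ge1$.

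(ii) The linear part of $F_t$ vanishes at $(\zeta^*,0)$. By convexity and (15), $g_l$ at the mixed point is at most $(1-\theta_t)g_l(Y)$. The number
$$\alpha=\frac{(1-\theta_t)\beta_t}{\beta_{t-1}}=\frac{\beta_t-\eta}{\beta_{t-1}}$$
lies in $(0,1]$. Apply $e^{\alpha y}-1\le\alpha(e^y-1)$ with $y=\beta_{t-1}g_l(Y)$, and divide by $\beta_t$.

(iii) The first components of $Y_t$ and $Y_{t-1}$ are both within $2R\theta_{t-1}$ of $\bar\zeta(t-1)$. The entries of their second components lie in $[0,R\theta_{t-1}/2]$. So $(v,z)$ moves by at most $4.5R\theta_{t-1}$. By (i), this multiplies the magnitudes of the partial derivatives of $F_{t-1}$ by at most $e^{31.5/200}$.

Next, (15) and the Lipschitz bound give $g_l(Y_t)\le4R$. Raising $\beta_{t-1}$ to $\beta_t$ thus multiplies each $\omega_l$ by at most $e^{4R\eta}=e^{4/200}$. Finally, $e^{35.5/200}<1.2$. ■

*Proof of Theorem 2:* Let $\Lambda_t=2RW\prod_{\tau=1}^t(1-\theta_\tau)$. We prove by induction that, for every $\zeta\in Z$,
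$$F_t\big(\bar\zeta(t),\tfrac12\mu_t\zeta^2\big)+\langle k(t),\zeta-\zeta^*\rangle+\frac{\mu_t}3\|\zeta-\zeta(t)\|_{d(t)}^2\le\Lambda_t.\tag{16}$$

*Initial step.* The vector $h=\mu_0\zeta^2/2$ has entries in $[0,1/400]$. Lemma 1 gives
$$F_0(\bar\zeta(0),h)\le F_0(Y_0)-\langle d(0),h\rangle+\tfrac{21}4\langle d(0),h^2\rangle\le F_0(Y_0)-\frac{\mu_0}3\|\zeta\|^2_{d(0)} .$$
By (15), $g_l(Y_0)=g_l(0,0)-R\le0$. Hence $F_0(Y_0)\le\sum_sw_s(\zeta_s^*+R)\le2RW$.

*Induction step.* Write $\theta,\mu,d$ for the values at time $t$, and let $\zeta^-=\zeta(t-1)$, $\zeta^+=\zeta(t)$, and $\Gamma=A-B$. The displacement from $Y_t$ to $(\bar\zeta(t),\mu\zeta^2/2)$ is
$$\Big(\theta(\zeta^+-\zeta^-),\ \tfrac12\mu\big(\zeta^2-(\zeta^-)^2\big)\Big).$$
Since $\mu R=\theta$, each of $v_i$ and $z_i$ moves by at most $\theta(2|\zeta_i^+-\zeta_i^-|+|\zeta_i-\zeta_i^+|)$. Each also moves by at most $2.5R\theta<1/(7\beta_t)$, so Lemma 1 applies. Using $\beta_t\theta^2=\mu/200$, it gives
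$$\begin{aligned}F_t\big(\bar\zeta(t),\tfrac12\mu\zeta^2\big)\le{}&F_t(Y_t)-\theta\langle\Gamma,\zeta^+-\zeta^-\rangle-\tfrac12\mu\langle d,\zeta^2-(\zeta^-)^2\rangle\\&+0.21\mu\|\zeta^+-\zeta^-\|_d^2+0.0525\mu\|\zeta-\zeta^+\|_d^2 .\end{aligned}\tag{17}$$
The point $\zeta^+$ maximizes $\langle k(t),\zeta\rangle-\frac12\mu\langle d,\zeta^2\rangle$ over $Z$. Therefore
$$\langle k(t),\zeta-\zeta^+\rangle\le\tfrac12\mu\langle d,\zeta^2-(\zeta^+)^2\rangle-\tfrac12\mu\|\zeta-\zeta^+\|_d^2.\tag{18}$$
Add (17) and (18), and substitute $k(t)=(1-\theta)k(t-1)+\theta\Gamma$. Since $0.0525+1/3<1/2$, the left side of (16) is at most
$$\begin{aligned}&\Big\{F_t(Y_t)-\theta\langle\Gamma,\zeta^*-\zeta^-\rangle-\tfrac12\mu\langle d,(\zeta^+)^2-(\zeta^-)^2\rangle\Big\}\\&\qquad+(1-\theta)\langle k(t-1),\zeta^+-\zeta^*\rangle+0.21\mu\|\zeta^+-\zeta^-\|_d^2 .\end{aligned}\tag{19}$$
The expression in braces is the tangent plane of $F_t$ at $Y_t$, evaluated at
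$$\big((1-\theta)\bar\zeta(t-1)+\theta\zeta^*,\ \tfrac12\mu(\zeta^+)^2\big).$$
By convexity, it is at most the value of $F_t$ at that point. Now $\mu\ge(1-\theta)\mu_{t-1}$, and $F_t$ is nonincreasing in $h$. So Lemma 3(ii) bounds the braces by
$$(1-\theta)F_{t-1}\big(\bar\zeta(t-1),\tfrac12\mu_{t-1}(\zeta^+)^2\big).$$
By Lemma 3(iii), $\mu\le\mu_{t-1}$, and $\theta\le1/200$,
$$0.21\mu d\le0.252\,\mu_{t-1}d(t-1)\le\tfrac13(1-\theta)\mu_{t-1}d(t-1).$$
Thus (19) is at most $1-\theta$ times the left side of (16) at time $t-1$ with $\zeta=\zeta^+$. This completes the induction.

*The output.* For $t>t_0$ the product defining $\Lambda_t$ telescopes:
$$\Lambda_t=\frac{2RW(1-\eta)^{t_0}}{\beta_t}\le\frac W{\beta_t}.$$
Take $\zeta=\zeta^*$ in (16). With $h=\mu_t(\zeta^*)^2/2$, we get $F_t(\bar\zeta(t),h)\le W/\beta_t$ and $\|h\|_\infty\le1/(400\beta_t)$.

Let $\bar g_s=\max_{l\in L(s)}g_l(\bar\zeta(t),h)$. The definition of $a_l$ and the inequality $e^y-1\ge y$ give
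$$\sum_la_l\frac{e^{\beta_tg_l}-1}{\beta_t}\ge\sum_sw_s\frac{e^{\beta_t\bar g_s}/H-1}{\beta_t}\ge\sum_sw_s\bar g_s-\frac{W\log H}{\beta_t}.$$
By (14) and the Lipschitz bound on $g_l$,
$$\log(x_s^*/x_s)\le\zeta_s^*-\bar\zeta_s(t)-h_s+\bar g_s+4\|h\|_\infty .$$
Multiplying by $w_s$ and summing gives
$$U^*-\sum_sw_s\log x_s\le F_t(\bar\zeta(t),h)+\frac{W(\log H+0.01)}{\beta_t}\le\frac{W(2+\log H)}{\beta_t}.$$
The stated bound follows from $\beta_t\ge\eta(t-t_0)$.

Finally, $\bar\zeta(t)\in Z$, so the powers are admissible. By (14), the load on link $l$ is at most $\bar y_l\cdot\bar c_l/\bar y_l=\bar c_l$. ■

## VII. Limits of Local Coordination

Could a better protocol attain a geometric rate that is uniform over networks? The next result shows that it cannot. We use the communication model of Section VI-A, but allow unlimited message lengths, unlimited local computation, shared randomness, and advance knowledge of the topology and of $\Delta,H,N$.

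*Theorem 3:* For every $\Delta>0$ and integer $T\ge1$, there are two networks with Shannon rates, unit-weight logarithmic utilities, power range $\Delta$, and $H=N=2$, having the following property. Every $T$-round protocol whose output is always feasible has expected utility loss at least $W\Delta/(7T)$ on one of them.

*Proof:* Take links $i$ and $i'$ for $i=0,\dots,2T$. Source $i$ uses the two links $i$ and $i'$, so $W=2T+1$ and $H=N=2$. Every log-power ranges over $[0,\Delta]$.

Let $\tau>0$ be small. All direct gains equal $\tau$. The only nonzero cross gains are $G_{i,i-1}=1$ for $i\ge1$. The noises are
$$n_0=1,\qquad n_i=\tau\ \ (i\ge1),\qquad n_{i'}=e^{\Delta-\chi_i}.$$
In the first network $\chi_0=\Delta$, and in the second $\chi_{2T}=\Delta$. All other $\chi_i$ are zero.

Put $p_{-1}=0$. As $\tau\to0$, the largest feasible value of $\log x_i$ at given powers is
$$\log\tau+\min\{p_i-p_{i-1},\ p_{i'}-\Delta+\chi_i\}+o(1),\tag{20}$$
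uniformly over $\mathcal P$. Subtract $W\log\tau$ from the total utility. Both networks can then attain $\Delta-o(1)$. In the first, set all log-powers to $\Delta$. In the second, set $p_i=0$ for $i<2T$ and all other log-powers to $\Delta$.

Now consider any feasible allocation. In the first network, bound (20) using the first entry of the minimum for $i\le T$ and the second for $i>T$. The sum telescopes, so the utility is at most $p_T+o(1)$. In the second network, make the opposite choices. The utility is then at most $p_{2T}-p_T+o(1)\le\Delta-p_T+o(1)$. The losses are therefore at least $\Delta-p_T-o(1)$ and $p_T-o(1)$, respectively.

The two networks differ only in the noises at links $0'$ and $(2T)'$. These links are at distance $T+2$ from link $T$. After $T$ rounds, $p_T$ therefore has the same distribution in both networks, and the two expected losses sum to at least $\Delta-o(1)$. For small enough $\tau$, depending only on $T$ and $\Delta$, one of them is at least $3\Delta/7\ge W\Delta/(7T)$. ■

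*Corollary 1:* Fix constants $H_0,N_0\ge2$, and let $\Delta\ge1$ and $0<\epsilon\le1/(8\log(2+\Delta))$. Consider all networks with Shannon rates, weighted logarithmic utilities, $H\le H_0$, $N\le N_0$, and power range at most $\Delta$. The least number of rounds that guarantees a feasible allocation with loss at most $\epsilon W$ on this class is $\Theta(\Delta/\epsilon)$. The implied constants depend only on $H_0$ and $N_0$.

*Proof:* Theorem 3 gives $T\ge\Delta/(7\epsilon)$. For the upper bound, apply Theorem 2 with $R=\Delta+\log N_0$. The restriction on $\epsilon$ makes $t_0=O(\Delta/\epsilon)$. ■

## VIII. Conclusion

In the synchronous fluid model with positive power limits, joint congestion and power control with exact Shannon rates converges under universal step sizes, for smooth utilities of relative risk aversion at least one. For weighted logarithmic utilities, the number of rounds needed for a given loss per unit weight is bounded in terms of the power range, hop count, and route sharing alone. With bounded hop count and sharing, and in the range of Corollary 1, its exact order is $\Delta/\epsilon$.

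We have not determined whether the factors $\log H$ and $\log N$ in Theorem 2 are necessary. Extending that theorem to all utilities satisfying (A2), and extending both algorithms to delayed messages, also remain open here.
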